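# The Accessory Problem for C²-Hamiltonians without Controllability

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a weak local minimizer of the generalized problem of Bolza that is a normal extremal along which the Hamiltonian is $C^2$. Zeidan proved that the accessory problem has minimum zero if its linear system is controllable. We remove the controllability assumption: if the order of abnormality is $d$, then a second variation of Fritz John type has Morse index at most $d$. This bound is attained for every $d$, even when the multiplier is unique. If the Hessian of the Hamiltonian is Lipschitz, $d$ can be replaced by the dimension of a convex set $\Lambda$ that parametrizes the multipliers. Uniqueness of the multiplier then gives Zeidan's conclusion. This is false for Hölder continuous Hessians of any exponent less than one. When $\Lambda$ is bounded and the Hessian is Lipschitz along all of it, we also characterize quadratic growth.

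*Mathematics Subject Classification.* 49K05, 49K15

*Key Words and Phrases:* Generalized Bolza problem, accessory problem, abnormality, Morse index, quadratic growth, optimal control.

## 1 Introduction

For an arc $x\in W^{1,1}([0,1];\mathbb R^n)$ write $e(x)=(x(0),x(1))$. This paper concerns the generalized problem of Bolza

$$\text{(P)}\qquad \text{minimize } J(x)=\ell(e(x))+\int_0^1L(t,x(t),\dot x(t))\,dt\quad\text{subject to }\phi(e(x))=0,$$

where $\ell:\mathbb R^{2n}\to\mathbb R$, $\phi:\mathbb R^{2n}\to\mathbb R^r$, and $L$ has values in $\mathbb R\cup\{+\infty\}$. Arcs satisfying the constraint are called *admissible*. The Hamiltonian of (P) is

$$H(t,x,p)=\sup_{v\in\mathbb R^n}\{\langle p,v\rangle-L(t,x,v)\}.\tag{1.1}$$

Because $L$ may be infinite, (P) includes optimal control problems [14], and $H$ can be smooth when $L$ is not even continuous. One therefore wants second-order conditions that involve only $H$. Sufficient conditions of this kind appear in [15]. Caroff and Frankowska [7] obtained a necessary condition for a free final state, assuming a Lipschitz Hessian and the strengthened Legendre–Clebsch condition.

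For general endpoint constraints the basic result is due to Zeidan [16, Theorem 3.1]. Let $\bar x$ be a weak local minimum, let $(\bar x,\bar p)$ be a normal extremal, and let $H$ be $C^2$ in $(x,p)$ along it. Then the accessory problem has minimum zero, provided that the system

$$\dot\eta=H_{px}(t,\bar x,\bar p)\eta+H_{pp}(t,\bar x,\bar p)v\tag{1.2}$$

is controllable relative to the endpoint constraint. Otherwise the theorem gives no information.

Controllability fails whenever the multiplier is not unique. It can also fail merely because $H_{pp}$ degenerates, as it does for $L=\frac34|v|^{4/3}$ and $H=\frac14p^4$ at $p=0$. We call the codimension $d$ of the reachable values of the linearized constraint the *order of abnormality*.

For twice differentiable data there is an extensive theory without controllability. Bounds on the Morse index were proved by Agrachev and Sarychev [3], Arutyunov [4], and Arutyunov and Pereira [5]. Agrachev and Motta [2, Theorem 1.10] recently gave one for piecewise regular extremals, with smooth data and the strengthened Legendre condition on each piece. Conditions in which the multiplier depends on the variation are found in Milyutin and Osmolovskii [11] and in Avakov and Magaril-Il'yaev [6]. These results do not cover the setting of [16], where $L$ need have no derivatives and the system $\dot x=H_p(t,x,p)$, with control $p$, is only $C^1$.

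Our purpose is to treat the uncontrollable case in that setting. The multipliers are parametrized by a closed convex set $\Lambda$ with $\dim\Lambda\le d$, and we prove the following.

(i) Under the hypotheses of [16, Theorem 3.1], a second variation of Fritz John type has index at most $d$. For $d=0$ this is Zeidan's theorem.

(ii) If the Hessian of $H$ is Lipschitz near the extremal, the bound improves to $\dim\Lambda$. In particular, uniqueness of the multiplier can then replace controllability.

(iii) The bound in (i) is attained for every $d$ by a problem with a unique multiplier. In (ii), Lipschitz continuity cannot be weakened to Hölder continuity of any exponent less than one.

(iv) If $\Lambda$ is bounded and the Hessian is Lipschitz along all of $\Lambda$, then quadratic growth holds exactly when each nonzero variation is positive for some multiplier.

The proof uses Moreau's proximal regularization [12] to replace (P) by a $C^2$ minimax problem that is concave in $d$ variables. The inner maximum may be completely degenerate, so it can produce the extra second-order term that Kawasaki [10] called an envelope-like effect. In finite dimensions this term is excluded in [8, Proposition 3.2] by requiring the inner maximizer to move at most linearly, which need not happen here.

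For (i) we avoid the extra term by letting the variation depend on the dual variable. Topological arguments with pairs consisting of a multiplier and a negative direction are known for smooth maps [1]. The additional point here is that the choice can also control the sign of a first-order term. For (ii), concavity shows that the extra term vanishes.

Section 2 describes the multipliers and collects auxiliary facts. Section 3 contains the necessary conditions and the examples for (iii). Quadratic growth is treated in Section 4 and optimal control in Section 5.

## 2 Preliminary Results

Throughout, $\bar x$ is admissible, $\ell$ and $\phi$ are $C^2$ near $e(\bar x)$, and $M=\nabla\phi(e(\bar x))$. The function $L$ is $\mathcal L\times\mathcal B$-measurable, and lower semicontinuous in $v$ for $(t,x)$ in a tube around $\bar x$. Unlike [16], we require neither that $L$ be convex in $v$ nor that $M$ have full rank. Gradients are columns, and $\nabla H$ refers to the variables $(x,p)$.

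The arc $\bar x$ is a *strong*, *$W^{1,1}$-weak* or *$W^{1,\infty}$-weak local minimum* if it minimizes $J$ among admissible arcs $x$ with $x-\bar x$ small in $L^\infty$, $W^{1,1}$ or $W^{1,\infty}$, respectively. We use the following conditions at an arc $z=(\bar x,p)$.

$(H_2)$ On a tube $\{(t,\zeta):|\zeta-z(t)|<\varepsilon\}$, the function $H$ is measurable in $t$ and $C^2$ in $\zeta$, and $|H|$, $|\nabla H|$, $|\nabla^2H|$ are bounded by an integrable function of $t$.

$(H_\infty)$ The map $\zeta(\cdot)\mapsto H_p(\cdot,z+\zeta)-H_p(\cdot,z)$ is continuous at $0$ from $L^\infty$ to $L^\infty$.

In [16] the integrable bound is replaced by integrability along $z$ and continuity of $\nabla^2H$ at $z$ from $L^\infty$ to $L^1$. That version implies ours: evaluate $|\nabla^2H|$ at a measurable selection of its maximum points on small closed balls around $z(t)$.

**Definition 2.1.** A pair $(p,\gamma)\in W^{1,1}\times\mathbb R^r$ is a *multiplier* if $H(t,\cdot)$ is differentiable at $(\bar x(t),p(t))$ for almost every $t$ and

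$$\dot{\bar x}=H_p(t,\bar x,p),\quad -\dot p=H_x(t,\bar x,p),\quad (p(0),-p(1))=\nabla\ell(e(\bar x))+M^T\gamma.\tag{2.1}$$

We fix a multiplier $(\bar p,\bar\gamma)$ and assume $(H_2)$ at $\bar z=(\bar x,\bar p)$. Let $A_0$ and $R_0$ be the coefficients of $\eta$ and $v$ in (1.2). Let $N$ be the space of $\nu\in\mathbb R^r$ for which

$$-\dot y=A_0^Ty,\qquad R_0y=0,\qquad (y(0),-y(1))=M^T\nu\tag{2.2}$$

has a solution. This solution $y_\nu$ is unique and linear in $\nu$. If $\dot\eta=A_0\eta+R_0v+w$ with $v\in L^\infty$ and $w\in L^1$, integration by parts gives

$$\langle\nu,Me(\eta)\rangle=-\int_0^1\langle y_\nu,w\rangle\,dt\qquad(\nu\in N).\tag{2.3}$$

By the usual duality, the vectors $Me(\eta)$ obtained with $w=0$ fill exactly $N^\perp$. Thus $d=\dim N$, and the controllability condition of [16] says that $d=0$.

Put $p_\nu=\bar p+y_\nu$, $z_\nu=(\bar x,p_\nu)$, and

$$\Lambda=\{\nu\in N:\ H(t,z_\nu)\le H(t,\bar z)+\langle y_\nu,\dot{\bar x}\rangle\ \text{ a.e.}\}.$$

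The opposite inequality always holds, by convexity in $p$. The set $\Lambda$ is closed and convex, and it contains $0$.

**Definition 2.2.** A radius $\rho>0$ is *regular* if $(H_2)$ holds at $z_\nu$ for every $\nu$ in
$$K=\{\nu\in\Lambda:|\nu|\le\rho\}.$$

Every sufficiently small radius is regular. Fix a regular $\rho$. By compactness of $K$, there are $\varepsilon>0$ and an integrable function $k\ge1$ such that $H(t,\cdot)$ is $C^2$, with $|H|,|\nabla H|,|\nabla^2H|\le k(t)$, on

$$\mathcal O(t)=\{x:|x-\bar x(t)|<\varepsilon\}\times\{p:|p-p_\nu(t)|<\varepsilon\text{ for some }\nu\in K\}.$$

For $\nu\in K$ set

$$A_\nu=H_{px}(t,z_\nu),\qquad R_\nu=H_{pp}(t,z_\nu),\qquad P_\nu=H_{xx}(t,z_\nu),$$
$$\Gamma_\nu=\nabla^2\big(\ell+\langle\bar\gamma+\nu,\phi\rangle\big)(e(\bar x)).$$

The first three depend continuously on $\nu$ as elements of $L^1$, and $R_\nu\ge0$.

**Lemma 2.1.**

(i) *Every multiplier has the form $(p_\nu,\bar\gamma+\nu)$ with $\nu\in\Lambda$.*

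(ii) *For $\nu\in K$, the pair $(p_\nu,\bar\gamma+\nu)$ is a multiplier, and replacing $(A_0,R_0)$ by $(A_\nu,R_\nu)$ does not change the solutions of (2.2).*

*Proof.* We work at a fixed $t$ outside a null set and omit it. Suppose that $H(\bar x,\cdot)$ is affine on a segment $p^\lambda=\bar p+\lambda y$, $0\le\lambda\le1$, and that $H$ is differentiable at $(\bar x,p^1)$. Then $\langle R_0y,y\rangle=0$, so $R_0y=0$. The function
$$x\mapsto(1-\lambda)H(x,p^0)+\lambda H(x,p^1)-H(x,p^\lambda)$$
is nonnegative near $\bar x$ and vanishes at $\bar x$. Hence

$$H_x(\bar x,p^\lambda)=(1-\lambda)H_x(\bar x,p^0)+\lambda H_x(\bar x,p^1)\tag{2.4}$$

whenever $H$ is differentiable at $(\bar x,p^\lambda)$, and in particular for small $\lambda$. Differentiating at $\lambda=0$ gives

$$H_x(\bar x,p^1)-H_x(\bar x,\bar p)=A_0^Ty.\tag{2.5}$$

For (i), let $(p,\gamma)$ be a multiplier and take $y=p-\bar p$. The convex function $H(\bar x,\cdot)$ has gradient $\dot{\bar x}$ at both ends of the segment, so it is affine there with that slope. Subtracting the two systems (2.1) and using (2.5), we obtain (2.2) with $\nu=\gamma-\bar\gamma$, and $\nu\in\Lambda$.

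For (ii), take $y=y_\nu$. The points $(\bar x,p^\lambda)$ lie in $\mathcal O$, and at them $H(\bar x,\cdot)$ agrees with its affine minorant of slope $\dot{\bar x}$. Thus $H_p(\bar x,p^\lambda)=\dot{\bar x}$, and (2.1) follows from (2.2) and (2.5).

Now fix $\xi\in\mathbb R^n$. By (2.4), the expression
$$2s^{-2}\big[H(\bar x+s\xi,p^\lambda+sq)-H(\bar x,p^\lambda)-s\langle H_x(\bar x,p^\lambda),\xi\rangle-s\langle\dot{\bar x},q\rangle\big]$$
is convex in $(\lambda,q)$, since the subtracted terms are affine. Its limit as $s\to0$ is
$$h(\lambda,q)=\langle\nabla^2H(\bar x,p^\lambda)(\xi,q),(\xi,q)\rangle,$$
which is therefore convex and continuous on $[0,1]\times\mathbb R^n$.

The asymptotic slope of a closed convex function in a given direction does not depend on the base point [13, Theorem 8.5]. The slope of $h$ at $(\lambda,0)$ in the direction $(0,q)$ is $2\langle H_{px}(\bar x,p^\lambda)\xi,q\rangle$ if $H_{pp}(\bar x,p^\lambda)q=0$, and $+\infty$ otherwise. Consequently $\ker R_\nu=\ker R_0$, and $A_\nu^T=A_0^T$ on this kernel. ∎

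It follows that the multiplier is unique exactly when $\Lambda=\{0\}$. Moreover, (2.3) and the description of $N^\perp$ remain valid with the coefficients taken at any point of $K$.

For an arc $x$ and $p\in L^\infty$ with $(x(t),p(t))\in\mathcal O(t)$, define
$$S(x,p)=\ell(e(x))+\int_0^1\{\langle p,\dot x\rangle-H(t,x,p)\}\,dt.$$
Following [16], we regard $p$ as a control. Our necessary conditions use minimality only through the following property.

(M) There is $\delta_0>0$ such that $S(x,p)\ge S(\bar x,\bar p)$ whenever $x$ is admissible, $p$ is an arc, $\dot x=H_p(t,x,p)$ a.e., and $\|(x,p)-z_\nu\|_\infty<\delta_0$ for some $\nu\in K$.

**Lemma 2.2.** *We have $J(x)\ge S(x,p)$, with equality if $\dot x=H_p(t,x,p)$ a.e. Each of the following implies* (M):

(m1) *$\bar x$ is a $W^{1,1}$-weak local minimum;*

(m2) *$\bar x$ is a $W^{1,\infty}$-weak local minimum, $(H_\infty)$ holds at $\bar z$, and $\rho$ is sufficiently small;*

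(m3) *$\bar x$ is a $W^{1,\infty}$-weak local minimum and $(H_\infty)$ holds at every $z_\nu$, $\nu\in K$.*

*Proof.* The inequality follows from (1.1). Let $(v_j)$ be a maximizing sequence in (1.1) at a point of $\mathcal O(t)$. Then
$$\langle q,v_j\rangle\le H(t,x,p+q)-H(t,x,p)+o(1)$$
for every $q$. So $(v_j)$ is bounded, and each cluster point is a subgradient and hence equals $H_p$. Lower semicontinuity gives $L(t,x,H_p)=\langle p,H_p\rangle-H$, which proves the equality.

For a pair as in (M), we have $\dot x-\dot{\bar x}=H_p(t,x,p)-H_p(t,z_\nu)$. This has $L^1$ norm at most $\delta_0\|k\|_1$, which settles (m1). It is small in $L^\infty$ under (m2), and also under (m3) by compactness of $K$. ∎

The next lemma is the source of the index bounds. It is essential that $c$ does not depend on $\sigma$.

**Lemma 2.3.** *Let $X$ be a finite-dimensional Euclidean space and let $Z\subset\mathbb R^m$ be compact. Let $a(u)\in X$ and the symmetric operator $C(u)$ on $X$ depend continuously on $u\in Z$. Suppose that each $C(u)$ has at least $m+1$ negative eigenvalues. Then there is $c>0$ such that, for every $\sigma>0$, some continuous $\xi:Z\to X$ satisfies*
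$$|\xi(u)|=1,\qquad\langle C(u)\xi(u),\xi(u)\rangle\le-c,\qquad\langle a(u),\xi(u)\rangle\le\sigma.$$

*Proof.* Choose $c$ so that the lowest $m+1$ eigenvalues are at most $-4c$ on $Z$. Take Lipschitz approximations $\tilde C$ (symmetric) and $\tilde a$ with $|\tilde C-C|\le c$ and $|\tilde a-a|\le\sigma/2$. Let $W(u)$ be the positive part of $-\tilde C(u)-2cI$. It is Lipschitz in $u$, being a projection onto the positive semidefinite cone. Its rank is at least $m+1$, and $\langle C(u)\xi,\xi\rangle\le-c|\xi|^2$ on its range.

Consider those $w\in X$ for which $W(u)(\tilde a(u)+w)=0$ at some $u\in Z$. Near each point of $Z$, a fixed minor of $W$ of order $m+1$ is nonzero. There the equation expresses $m+1$ coordinates of $w$ as locally Lipschitz functions of $u$ and the remaining coordinates. These $w$ therefore lie in finitely many locally Lipschitz images of subsets of $\mathbb R^{\dim X-1}$, and form a null set.

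Choose $w$ outside this set with $|w|\le\sigma/2$. Put $b=\tilde a+w$ and $\xi=-Wb/|Wb|$. Then $\langle b,\xi\rangle\le0$ and $|a-b|\le\sigma$, as required. ∎

## 3 Necessary Conditions for (P)

For $\nu\in K$, an arc $\eta$, and $q\in L^\infty$, put

$$B_\nu(\eta,q)=\langle\Gamma_\nu e(\eta),e(\eta)\rangle+\int_0^1\{2\langle q,\dot\eta-A_\nu\eta\rangle-\langle R_\nu q,q\rangle-\langle P_\nu\eta,\eta\rangle\}\,dt,$$
$$Q_\nu(\eta)=\sup_{q\in L^\infty}B_\nu(\eta,q)\in(-\infty,+\infty].$$

Let $\mathcal E_\nu$ be the space of arcs $\eta$ satisfying $Me(\eta)=0$ and $\dot\eta=A_\nu\eta+R_\nu v$ for some $v\in L^\infty$. For these arcs the supremum is attained at $q=v$, so

$$Q_\nu(\eta)=\langle\Gamma_\nu e(\eta),e(\eta)\rangle+\int_0^1\{\langle R_\nu v,v\rangle-\langle P_\nu\eta,\eta\rangle\}\,dt.\tag{3.1}$$

Minimizing $\frac12Q_\nu$ over $\mathcal E_\nu$ is the *accessory problem* of [16] along $z_\nu$.

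**Definition 3.1.** Let
$$\Sigma=\{(\nu,\theta)\in K\times[0,1]:\ \theta(\rho-|\nu|)=0\}.$$
For $(\nu,\theta)\in\Sigma$, $\operatorname{ind}(\nu,\theta)$ is the supremum of the dimensions of subspaces $E\subset\mathcal E_\nu$ such that $Q_\nu(\eta)<\theta Q_0(\eta)$ for all $\eta\in E\setminus\{0\}$. We use the convention $0\cdot\infty=0$.

Thus $\operatorname{ind}(\nu,0)$ is the Morse index of the accessory problem along $z_\nu$. Two parts of the theorem need one more condition at an arc $z$.

$(H_3)$ For continuous $\zeta$ tending uniformly to zero,
$$\int_0^1|H_p(t,z+\zeta)-H_p(t,z)-\nabla H_p(t,z)\zeta|\,dt=O(\|\zeta\|_\infty^2).$$

This holds if $\nabla^2H$ is Lipschitz near $z$ from $L^\infty$ to $L^1$.

**Theorem 3.1.** *Let $(\bar p,\bar\gamma)$ be a multiplier with $(H_2)$ at $\bar z$, and let $\rho$ be a regular radius. Assume one of the minimality conditions* (m1)–(m3).

(a) *There is $(\nu,\theta)\in\Sigma$ with $\operatorname{ind}(\nu,\theta)\le d$.*

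(b) *If $(H_3)$ holds at $z_\nu$ for every $\nu\in K$, there is $(\nu,\theta)\in\Sigma$ with $\operatorname{ind}(\nu,\theta)\le\dim\Lambda$.*

(c) *If, in addition to the assumption in* (b), *$\Lambda\subset\{|\nu|<\rho\}$, then for every arc $\eta$ with $Me(\eta)=0$ there is $\nu\in\Lambda$ with $Q_\nu(\eta)\ge0$.*

If $\Lambda=\{0\}$, then $\Sigma=\{(0,0)\}$, and the theorem takes the following form.

**Corollary 3.1.** *Let $(\bar p,\bar\gamma)$ be the only multiplier, and assume $(H_2)$ at $\bar z$. Let $\bar x$ be a $W^{1,1}$-weak local minimum, or a $W^{1,\infty}$-weak local minimum with $(H_\infty)$ at $\bar z$. Then the accessory problem has Morse index at most $d$. If $(H_3)$ also holds at $\bar z$, its minimum is zero, whatever the value of $d$.*

Since $d=0$ forces $\Lambda=\{0\}$, the first assertion contains [16, Theorem 3.1].

**Remark 3.1.** If $\Lambda\subset\{|\nu|<\rho\}$, then $\theta=0$ in (a) and (b). In general, $Q_\nu-\theta Q_0$ plays the role of the second variation for the Fritz John multiplier with cost coefficient $1-\theta$ and adjoint arc $p_\nu-\theta\bar p$.

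The parameter $\theta$ cannot be omitted. Take $H=\frac12p_1^2+\frac\omega2x_1^2+p_2x_1^4$ with $x(0)=x(1)=0$. The zero arc is the only admissible arc of finite cost, and $d=1$. All the forms $Q_\nu$ coincide, and their index exceeds one when $\omega>4\pi^2$. In this example the conclusion holds only trivially, with $\theta=1$.

By Lemma 2.2, Theorem 3.1 is a consequence of the next statement, in which $L$ does not appear.

**Theorem 3.2.** *Let $H$ be convex and lower semicontinuous in $p$. Let $(\bar p,\bar\gamma)$ be a multiplier with $(H_2)$ at $\bar z$, let $\rho$ be regular, and assume* (M). *Then* (a), (b) *and* (c) *of Theorem 3.1 hold.*

We assume these hypotheses until the end of the proof. The first step is the reduction to a minimax problem. On $\mathcal C=C([0,1];\mathbb R^n)$ we use, besides the supremum norm, the inner product $\langle\cdot,\cdot\rangle_*$ associated with
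$$\|\xi\|_*^2=|e(\xi)|^2+\int_0^1k|\xi|^2\,dt.$$

**Proposition 3.1.** *For every sufficiently large $\kappa$ there are $\delta>0$ and a $C^2$ function $\Phi$ on*
$$\{\xi\in\mathcal C:\|\xi\|_\infty<\delta\}\times\{\nu\in N:\operatorname{dist}(\nu,K)<\delta\}$$
*with the following properties.*

(i) *$\Phi(\xi,\cdot)$ is concave, and $\Phi_\nu(\xi,\nu)=0$ implies $\Phi(\xi,\nu)\ge0$.*

(ii) *$\Phi(0,\nu)<0$ if $\nu\notin\Lambda$. If $\nu\in K$, then $\Phi(0,\nu)=0$ and $\Phi_\xi(0,\nu)=0$.*

(iii) *For $\nu\in K$, the form $Q_\nu^\kappa(\xi):=\Phi_{\xi\xi}(0,\nu)[\xi,\xi]$ satisfies*
$$Q^\kappa_\nu(\xi)=\min\{Q_\nu(\eta)+\kappa\|\eta-\xi\|_*^2:\ \eta\in W^{1,1},\ Me(\eta)=0\}.\tag{3.2}$$

(iv) *If $\nu\in K$ and $(H_3)$ holds at $z_\nu$, then $|\Phi_\nu(\xi,\nu)|=O(\|\xi\|_\infty^2)$.*

*Proof.* Decrease $\varepsilon$ if necessary. Take $\kappa>1$ larger than the supremum of $|\nabla^2(\ell+\langle\gamma,\phi\rangle)(e(x))|$ over $\|x-\bar x\|_\infty\le\varepsilon$ and $|\gamma-\bar\gamma|\le\rho+1$. Let $\Pi$ be the orthogonal projection onto $N^\perp$. Consider the following system for $(x,p)$ and $\mu\in N^\perp$:

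$$\begin{cases}\dot x=H_p(t,x,p),\\ -\dot p=H_x(t,x,p)-\kappa k\,(x-\bar x-\xi),\\ (p(0),-p(1))=\nabla(\ell+\langle\bar\gamma+\nu+\mu,\phi\rangle)(e(x))+\kappa\,e(x-\bar x-\xi),\\ \Pi\phi(e(x))=0.\end{cases}\tag{3.3}$$

For $\xi=0$ and $\nu\in K$ it has the solution $(\bar x,p_\nu,0)$. Since $|\nabla^2H|\le k$, nearby solutions of the differential equations are $C^1$ functions of $(x(0),p(0),\xi)$. The last two lines are thus a square $C^1$ system for $(x(0),p(0),\mu)$. An element of the kernel of its Jacobian corresponds to $(\eta,q,\mu')$, with $\mu'\in N^\perp$, satisfying

$$\dot\eta=A_\nu\eta+R_\nu q,\qquad-\dot q=A_\nu^Tq+(P_\nu-\kappa kI)\eta,$$
$$(q(0),-q(1))=(\Gamma_\nu+\kappa I)e(\eta)+M^T\mu',\qquad\Pi Me(\eta)=0.$$

Integrating the derivative of $\langle q,\eta\rangle$ gives
$$\langle(\Gamma_\nu+\kappa I)e(\eta),e(\eta)\rangle+\int_0^1\{\langle R_\nu q,q\rangle+\langle(\kappa kI-P_\nu)\eta,\eta\rangle\}\,dt=0.$$
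Hence $\eta=0$ and $R_\nu q=0$. Lemma 2.1(ii) now gives $\mu'\in N$, so $\mu'=0$, and then $q=0$.

The implicit function theorem, applied along this compact branch of solutions, gives a $C^1$ solution $(x,p,\mu)$ of (3.3) on a domain of the stated form. We take $\delta$ so small that $|\nu+\mu|\le\rho+1$ and $(x,p)$ stays within $\min(\varepsilon,\delta_0)$ of $\{z_{\nu'}:\nu'\in K\}$. Define

$$F(x',p';\xi,\nu)=S(x',p')-S(\bar x,\bar p)+\langle\bar\gamma+\nu,\phi(e(x'))\rangle+\tfrac\kappa2\|x'-\bar x-\xi\|_*^2,$$
and set $\Phi(\xi,\nu)=F(x,p;\xi,\nu)$.

Let $(x',p')$ be any pair of arcs in $\mathcal O$ with $\dot x'=H_p(t,x',p')$ and $\Pi\phi(e(x'))=0$. We claim that

$$\Phi(\xi,\nu)\le F(x',p';\xi,\nu),\quad\text{with equality only if }x'=x.\tag{3.4}$$

Convexity of $H$ in $p$ gives $S(x',p')\ge S(x',p)$. By the choice of $\kappa$, the functional
$$x'\mapsto F(x',p;\xi,\nu)+\langle\mu,\phi(e(x'))\rangle$$
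is strictly convex on $\{\|x'-\bar x\|_\infty<\varepsilon\}$. By (3.3) it is stationary at $x$. The term containing $\mu$ vanishes at both arcs being compared, so (3.4) follows.

Apply (3.4) in both directions to the solutions at two nearby parameter values. This shows that $\Phi$ is differentiable, with

$$\Phi_\xi=\kappa\langle\xi-(x-\bar x),\cdot\rangle_*,\qquad\Phi_\nu=\phi(e(x))\in N.\tag{3.5}$$

These expressions are $C^1$, so $\Phi$ is $C^2$.

For (i), (3.4) represents $\Phi(\xi,\cdot)$ as a minimum of affine functions. If $\Phi_\nu=0$, then $x$ is admissible, and (M) gives $\Phi\ge0$.

For (ii), take $(x',p')=\bar z$ in (3.4). Then $\Phi(0,\nu)\le0$, and equality forces $x=\bar x$. In that case $(p,\bar\gamma+\nu+\mu)$ is a multiplier. By Lemma 2.1(i), $\nu+\mu\in\Lambda\subset N$, so $\mu=0$ and $\nu\in\Lambda$. The assertions for $\nu\in K$ follow from (3.5) and $S(z_\nu)=S(\bar z)$.

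For (iii), let $(\hat\eta,\hat q)$ be the derivative of $(x,p)$ at $(0,\nu)$ in the direction $(\xi,0)$. It satisfies $\dot{\hat\eta}=A_\nu\hat\eta+R_\nu\hat q$, so $Me(\hat\eta)\in N^\perp$. Since also $\Pi Me(\hat\eta)=0$, we have $Me(\hat\eta)=0$. The linearization of (3.3) says that $(\hat\eta,\hat q)$ is a stationary point of
$$B_\nu(\eta,q)+\kappa\|\eta-\xi\|_*^2\qquad\text{on }\{Me(\eta)=0\}.$$
This function is convex in $\eta$ and concave in $q$. Hence $(\hat\eta,\hat q)$ is a saddle point, and the value there is the right side of (3.2). The function is homogeneous of degree two in $(\eta,q,\xi)$, so Euler's identity shows that this value is $\kappa\langle\xi-\hat\eta,\xi\rangle_*$. By (3.5), it equals $Q_\nu^\kappa(\xi)$.

For (iv), note that $\|(x,p)-z_\nu\|_\infty=O(\|\xi\|_\infty)$. By $(H_3)$, the arc $\eta=x-\bar x$ satisfies
$$\dot\eta=A_\nu\eta+R_\nu(p-p_\nu)+w,\qquad\|w\|_1=O(\|\xi\|_\infty^2).$$
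By (2.3) and Lemma 2.1(ii), the component of $Me(\eta)$ in $N$ is $O(\|\xi\|_\infty^2)$. Since $\phi(e(x))=Me(\eta)+O(\|\xi\|_\infty^2)$ belongs to $N$, the assertion follows. ∎

The second step transfers negative directions from the accessory forms to their regularizations.

**Lemma 3.1.** *Suppose that $\operatorname{ind}(\nu,\theta)>m$ for all $(\nu,\theta)\in\Sigma$. For sufficiently large $\kappa$ there is a finite-dimensional space $X\subset\mathcal C$ on which each form $Q_\nu^\kappa-\theta Q_0^\kappa$, $(\nu,\theta)\in\Sigma$, has at least $m+1$ negative eigenvalues.*

*Proof.* We first show that, if $\kappa_j\to\infty$ and $\xi_j$ converges uniformly to an arc $\eta$, then

$$\liminf Q_0^{\kappa_j}(\xi_j)\ge Q_0(\eta).\tag{3.6}$$

Fix $q\in C^1$. After integration by parts, $b=B_0(\cdot,q)$ extends to a quadratic polynomial on $\mathcal C$ that is continuous for $\|\cdot\|_*$. So there is a constant $c$ with
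$$b(\xi_j+\zeta)\ge b(\xi_j)-c\|\zeta\|_*-c\|\zeta\|_*^2$$
for all $j$ and $\zeta$. By (3.2),
$$Q_0^{\kappa_j}(\xi_j)\ge b(\xi_j)-\frac{c^2}{4(\kappa_j-c)}\longrightarrow B_0(\eta,q).$$
By dominated convergence, the supremum over $q\in C^1$ equals $Q_0(\eta)$. This proves (3.6).

Suppose now that $\kappa_j\to\infty$, that $(\nu_j,\theta_j)\to(\nu,\theta)$ in $\Sigma$, and that $Q_{\nu_j}^{\kappa_j}-\theta_jQ_0^{\kappa_j}$ has index at most $m$ on $\mathcal C$. Choose $E\subset\mathcal E_\nu$ of dimension $m+1$ as in Definition 3.1. Choose data $w(\eta)=(\eta(0),v)\in\mathbb R^n\times L^\infty$ depending linearly on $\eta\in E$.

Let $\mathcal A_\nu$ send such data to $Me(\eta)$, where $\dot\eta=A_\nu\eta+R_\nu v$. These operators depend continuously on $\nu\in K$, and all have range $N^\perp$. Let $T$ be a linear right inverse of $\mathcal A_\nu$. For large $j$, the data
$$w(\eta)-T(\mathcal A_{\nu_j}T)^{-1}\mathcal A_{\nu_j}w(\eta)$$
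define an arc $I_j\eta\in\mathcal E_{\nu_j}$, and they converge to $w(\eta)$. Hence $I_j\eta\to\eta$ uniformly and, by (3.1), $Q_{\nu_j}(I_j\eta)\to Q_\nu(\eta)$. Both limits are uniform on the unit sphere of $E$.

The assumed index bound and (3.2) give unit vectors $\eta_j\in E$ with
$$\theta_jQ_0^{\kappa_j}(I_j\eta_j)\le Q_{\nu_j}^{\kappa_j}(I_j\eta_j)\le Q_{\nu_j}(I_j\eta_j).$$
At a cluster point $\eta$ of $(\eta_j)$, (3.6) yields $\theta Q_0(\eta)\le Q_\nu(\eta)$. This contradicts the choice of $E$.

Thus, for large $\kappa$, each of the forms is negative definite on some subspace of dimension $m+1$. The same subspace serves for nearby $(\nu,\theta)$. Since $\Sigma$ is compact, finitely many subspaces suffice, and we take $X$ to be their sum. ∎

The third step is topological. Given $\Phi$ and $\delta$, let
$$D=\{\nu\in N:|\nu|\le\rho,\ \operatorname{dist}(\nu,K)\le\delta/2\}.$$
This is a compact convex neighborhood of $0$ in $N$. For $u\in2D$, let $\theta(u)\in[0,1]$ be the least $\theta\ge0$ with $u\in(1+\theta)D$, and put $\nu(u)=u/(1+\theta(u))$. Both maps are continuous. Define
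$$\Psi(\xi,u)=\Phi(\xi,\nu(u))-\theta(u)\Phi(\xi,0),\qquad Z_0=\{u\in2D:\nu(u)\in K\}.$$

The compact set $Z_0$ lies in the linear span of $\Lambda$. Points of $K$ with $|\nu|<\rho$ are interior to $D$, so $(\nu(u),\theta(u))\in\Sigma$ for $u\in Z_0$. Proposition 3.1(ii) gives

$$\Psi(0,u)\le0,\quad\text{with equality exactly on }Z_0.\tag{3.7}$$

**Lemma 3.2.** *There is no continuous map $\xi:2D\to\{\xi\in\mathcal C:\|\xi\|_\infty<\delta\}$ such that $\Psi(\xi(u),u)<0$ for all $u\in2D$.*

*Proof.* Suppose there is one, and put $V(u)=\Phi_\nu(\xi(u),\nu(u))\in N$. On the boundary of $2D$ we have $\theta(u)=1$, and concavity gives
$$\tfrac12\langle V(u),u\rangle\le\Phi(\xi(u),\nu(u))-\Phi(\xi(u),0)<0.$$
Thus $-V$ is homotopic to the identity without boundary zeros, and by Brouwer's degree $V$ has a zero. (If $d=0$, then $V=0$ trivially.)

At this zero, Proposition 3.1(i) gives both $\Phi(\xi,\nu)\ge0$ and $\Phi(\xi,\nu)\ge\Phi(\xi,0)$. Hence
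$$\Psi=(1-\theta)\Phi(\xi,\nu)+\theta\big(\Phi(\xi,\nu)-\Phi(\xi,0)\big)\ge0,$$
a contradiction. ∎

*Proof of Theorem 3.2.* Suppose that (a) fails. Take $\kappa$ and $X$ from Lemma 3.1 with $m=d$, and give $X$ a Euclidean norm. Let $a(u)$ and $C(u)$ be the gradient and Hessian at $0$ of the restriction of $\Psi(\cdot,u)$ to $X$. There is a compact neighborhood $Z$ of $Z_0$ in $2D$ on which $C(u)$ has at least $d+1$ negative eigenvalues.

For $s>0$, apply Lemma 2.3 on $Z$ with $\sigma=s^2$. Extend the resulting map $\xi_s$ continuously to $2D$, keeping $|\xi_s|\le1$. Taylor's formula and (3.7) give, uniformly on $Z$,
$$\Psi(s\xi_s(u),u)\le s^3-\tfrac c2s^2+o(s^2).$$
Outside $Z$, (3.7) and compactness give $\Psi(s\xi_s(u),u)\le-c'+O(s)$ with $c'>0$. For small $s$, the map $s\xi_s$ contradicts Lemma 3.2.

Next suppose that (b) or (c) fails. In either case there is, for a suitable $\kappa$, a continuous map $\xi:2D\to\mathcal C$ such that

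$$\big(Q^\kappa_{\nu(u)}-\theta(u)Q_0^\kappa\big)(\xi(u))<0\qquad(u\in Z_0).\tag{3.8}$$

For (b), use Lemma 3.1 with $m=\dim\Lambda$, apply Lemma 2.3 on $Z_0\subset\operatorname{span}\Lambda$ with $a=0$, and extend. For (c), take $\xi\equiv\eta$, where $Me(\eta)=0$ and $Q_\nu(\eta)<0$ for all $\nu\in\Lambda$. In that case $\theta=0$ on $Z_0$, and $Q_\nu^\kappa(\eta)\le Q_\nu(\eta)$.

By Lemma 3.2 there are $s_j\downarrow0$ and $u_j\to u$ such that $\Psi(\xi_j,u_j)\ge0$, where $\xi_j=s_j\xi(u_j)$. By (3.7), $u\in Z_0$. Put $\nu=\nu(u)$. Concavity gives
$$0\le\Phi(\xi_j,\nu)+\langle\Phi_\nu(\xi_j,\nu),\nu(u_j)-\nu\rangle-\theta(u_j)\Phi(\xi_j,0).$$
The middle term is $o(s_j^2)$ by Proposition 3.1(iv). Divide by $s_j^2/2$ and use Proposition 3.1(ii). In the limit,
$$\big(Q_\nu^\kappa-\theta(u)Q_0^\kappa\big)(\xi(u))\ge0,$$
contrary to (3.8). This proves Theorem 3.2, and with it Theorem 3.1. ∎

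The next two examples establish assertion (iii) of the Introduction. We do not claim that the bound in (b) is optimal when $\dim\Lambda>0$.

**Example 3.1.** *For every $n\ge1$ there is a strong local minimum with a $C^2$ Hamiltonian, a unique multiplier, and Morse index $d=n$.*

For scalars $x,p$ with $0<\varrho^2=x^2+p^2<1$, put
$$\lambda=|\log\varrho^2|^{-1/2},\qquad a=\lambda p,\qquad h=(a-x)^2-\tfrac12x^2,$$
and let $a=h=0$ at the origin. As $\varrho\to0$, we have $\nabla\lambda=O(\lambda^3/\varrho)$ and $\nabla^2\lambda=O(\lambda^3/\varrho^2)$. Hence the derivatives of order $j\le2$ of $h-\frac12x^2=a^2-2ax$ are $O(\lambda\varrho^{2-j})$. So $h$ is $C^2$, with $\nabla h(0)=0$ and $\nabla^2h(0)=\operatorname{diag}(1,0)$. Moreover,
$$a_p=\lambda+O(\lambda^3),\qquad h_{pp}=2a_p^2+2(a-x)a_{pp}=2\lambda^2+O(\lambda^3).$$
On a small square $|x|,|p|\le\varepsilon$, therefore, $h$ is convex in $p$ and $a$ is strictly increasing in $p$. For small $x$, the equation $a(x,p)=x$ has a continuous solution $p=\chi(x)\in(-\varepsilon,\varepsilon)$.

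In $\mathbb R^n$ take $\ell=0$, $\phi(e(x))=x(1)-x(0)$, and, for $x$ near $0$,
$$L(x,v)=\sum_{i=1}^n\max_{|p|\le\varepsilon}\{pv_i-h(x_i,p)\}.$$
Then $H=\sum_i h(x_i,p_i)$ near the origin and $J(0)=0$. Every uniformly small admissible arc satisfies
$$J(x)\ge\sum_i\int_0^1\{\chi(x_i)\dot x_i+\tfrac12x_i^2\}\,dt=\tfrac12\|x\|_2^2.$$
Thus $\bar x=0$ is a strong local minimum, with multiplier $(0,0)$.

Here $A_0=R_0=0$, so $d=n$ and $\mathcal E_0$ consists of the constant arcs. Since $H(0,p)>0$ for $p\ne0$, we have $\Lambda=\{0\}$. Finally, $Q_0(\eta)=-|\eta|^2$ on $\mathcal E_0$, which has index $n$.

**Example 3.2.** *For every $\alpha\in(0,1)$ there is a strong local minimum with a $C^{2,\alpha}$ Hamiltonian and a unique multiplier whose accessory problem is unbounded below.*

Choose smooth functions on $\mathbb R$ as follows.

- $\psi\ge0$ has compact support, and $\psi(a)=(a-1)^2$ on $[-1,1]$.
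- $\sigma(c)=-c$ on $[-1,1]$, $\sigma'\le0$ has compact support, and $\sigma''\ge0$ on $[0,\infty)$.
- $\tau=0$ on $[0,\infty)$, $\tau''$ has compact support and integral greater than $1$, and $\tau''\ge\|\psi\|_\infty|\sigma''|$ on $(-\infty,0]$.

The function
$$g(a,c)=(1-2a)c+\psi(a)\sigma(c)+\tau(c)$$
is convex in $c$, has bounded second and third derivatives, and satisfies $g(a,0)=0$. Also,

$$g=-a^2c\ \text{ on }[-1,1]\times[0,1],\qquad g\le-ac\ \text{ on }[1,\infty)\times[0,\infty).\tag{3.9}$$

Its derivatives of order at most two vanish at the origin. The convex function $g(0,\cdot)$ is therefore nonnegative, and by construction it is positive for large $|c|$.

Choose $\beta\in(\alpha,1)$, $b\in(1,1/\beta)$, and an integer $m\ge1$ with $\beta+b^{-m}\le1/b$. The numbers $w_j=2^{-b^j}$ satisfy $w_j^\beta w_{j-m}\ge w_{j-1}$ for $j\ge m$. For $s\in\mathbb R$ and $p=(p_0,\dots,p_{m-1})$, define
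$$G(s,p)=\sum_{j\ge0}w_j^{2+\beta}\,g\big(s/w_j,\ p_{j\bmod m}/w_j\big).$$
The Hessian of the $j$th term is $O(w_j^\beta)$, and its $\alpha$-Hölder seminorm is $O(w_j^{\beta-\alpha})$. Hence $G$ is $C^{2,\alpha}$, is convex in $p$, and vanishes to second order at the origin. Moreover, $G(s,0)=0$, and $G(0,p)>0$ for $p\ne0$.

Let $w_j\le s\le w_{j-1}$ with $j\ge m$. Set $p_{j\bmod m}=w_{j-m}$ and let the other coordinates be zero. Only indices $i\equiv j\pmod m$ contribute to $G(s,p)$. Their terms are nonpositive, by the first part of (3.9) for $i\le j-m$ and by the second for $i\ge j$. Keeping only $i=j$, we get

$$G(s,p)\le-w_j^\beta w_{j-m}\,s\le-s^2.\tag{3.10}$$

Take the state $(s,x',x'')\in\mathbb R^{1+2m}$, with adjoint variables $(q,p',p'')$, and
$$H=\tfrac12s^2+G(s,p')+G(-s,p'').$$
Let $L$ be the conjugate of $H$ in the adjoint variables. Take $\ell=0$ and impose $x'(1)=x'(0)$, $x''(1)=x''(0)$.

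Since $H$ does not depend on $q$, an admissible arc of finite cost has constant $s$. Its cost is at least $-H(s,p',p'')$ for all constant $p',p''$. By (3.10), $J\ge s^2/2\ge0=J(0)$ for small $|s|$, so the zero arc is a strong local minimum.

At the multiplier $(0,0)$, the arcs $y_\nu$ are constant with first component zero. The positivity of $G(0,\cdot)$ gives $\Lambda=\{0\}$. Yet $\eta\equiv(1,0,0)$ belongs to $\mathcal E_0$, and $Q_0(\eta)=-1$.

## 4 Sufficient Conditions for (P)

The strict form of Theorem 3.1(c) is sufficient for a strong minimum. We prove this by the classical indirect method (see Hestenes [9]). The converse rests on Section 3.

**Theorem 4.1.** *Let $(\bar p,\bar\gamma)$ be a multiplier with $(H_2)$ at $\bar z$, and let $\rho$ be regular. Consider the following statements.*

(1) *For every nonzero arc $\eta$ with $Me(\eta)=0$, there is $\nu\in K$ with $Q_\nu(\eta)>0$.*

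(2) *For some $c>0$, $J(x)\ge J(\bar x)+c\|x-\bar x\|_\infty^2$ for all admissible $x$ uniformly close to $\bar x$.*

(3) *For some $c>0$, $J(x)\ge J(\bar x)+c\|x-\bar x\|_2^2$ for all admissible $x$ close to $\bar x$ in $W^{1,1}$.*

*Then* (1) ⇒ (2) ⇒ (3). *If $\Lambda\subset\{|\nu|<\rho\}$ and $(H_3)$ holds at every $z_\nu$, $\nu\in\Lambda$, the three statements are equivalent.*

*Proof.* Suppose that (2) fails. Then there are admissible arcs $x_j=\bar x+s_j\eta_j$ with $s_j\downarrow0$, $\|\eta_j\|_\infty=1$, and $J(x_j)-J(\bar x)\le s_j^2/j$. For $\nu\in K$, Lemmas 2.1 and 2.2 and Taylor's formula give

$$\begin{aligned}J(x_j)&\ge S(x_j,p_\nu+s_jq)+\langle\bar\gamma+\nu,\phi(e(x_j))\rangle\\&=J(\bar x)+\tfrac12s_j^2B_\nu(\eta_j,q)+o(s_j^2).\end{aligned}$$

The remainder does not involve $\dot\eta_j$ and is uniform for $q$ in bounded subsets of $L^\infty$. Hence $B_\nu(\eta_j,q)\le o(1)$, with the same uniformity.

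Take $\nu=0$, $\lambda>0$ and a measurable set $I$. Let $q=\lambda\dot\eta_j/|\dot\eta_j|$ on $I\cap\{\dot\eta_j\ne0\}$, and $q=0$ elsewhere. Then
$$2\lambda\int_I|\dot\eta_j|\,dt\le c_0+(2\lambda+\lambda^2)\int_Ik\,dt+o(1),$$
where $c_0$ is independent of $\lambda$, $I$ and $j$, and the last term is uniform in $I$. Thus $(\dot\eta_j)$ is bounded in $L^1$ and uniformly integrable.

Along a subsequence, $\eta_j\to\eta$ uniformly and $\dot\eta_j\to\dot\eta$ weakly in $L^1$. We obtain $\|\eta\|_\infty=1$, $Me(\eta)=0$, and $B_\nu(\eta,q)\le0$ for all $\nu\in K$ and $q\in L^\infty$. So (1) fails.

Clearly (2) implies (3). Assume (3) and the additional hypotheses. Replacing $L$ by $L-c|x-\bar x(t)|^2$ preserves the $W^{1,1}$-weak minimality of $\bar x$, leaves $H_p$ and $\Lambda$ unchanged, and subtracts $2c\|\eta\|_2^2$ from each $Q_\nu(\eta)$. Theorem 3.1(c) now gives (1). ∎

Example 3.1 satisfies (3) but not (1), so the equivalence fails if $(H_3)$ is omitted.

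## 5 Application to Optimal Control Problems

Consider the problem

$$\text{(C)}\qquad\text{minimize }\ \ell(e(x))+\int_0^1g(t,x,u)\,dt$$
$$\text{subject to}\quad\dot x=f(t,x,u),\quad u(t)\in U\ \text{ a.e.},\quad\phi(e(x))=0.$$

Here $U$ is closed, and $f,g$ are $\mathcal L\times\mathcal B$-measurable and continuous in $(x,u)$. In this section the multipliers, the regular radii and the forms $Q_\nu$ refer to

$$H(t,x,p)=\sup_{u\in U}\{\langle p,f(t,x,u)\rangle-g(t,x,u)\}.\tag{5.1}$$

The next result removes controllability from the accessory condition in [16, Theorem 5.2(1)(ii)]. No derivatives with respect to $u$ are required.

**Theorem 5.1.** *Let $(\bar x,\bar u)$ be admissible for* (C). *Let $(\bar p,\bar\gamma)$ be a multiplier with $(H_2)$ at $\bar z$, and let $\rho$ be regular. Suppose that the supremum in (5.1) is attained throughout $\mathcal O(t)$, and at $\bar u(t)$ when $(x,p)=\bar z(t)$. Assume one of* (m1)–(m3), *with local minimality understood among admissible pairs whose states are close to $\bar x$. Then* (a), (b) *and* (c) *of Theorem 3.1 hold.*

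*Proof.* Let $(x,p)$ be as in (M), and select a measurable maximizer $u(t)$ in (5.1) at $(x(t),p(t))$. The vector $f(t,x,u)$ is a subgradient of $H(t,x,\cdot)$ at $p$, so it equals $H_p(t,x,p)=\dot x$. Thus $(x,u)$ is admissible and has cost $S(x,p)$. Likewise, $(\bar x,\bar u)$ has cost $S(\bar x,\bar p)$. The estimates in the proof of Lemma 2.2 give (M), and Theorem 3.2 applies. ∎

**Example 5.1.** For $\omega\in\mathbb R$ and $\beta\ge0$, minimize
$$\int_0^1\Big\{\tfrac12(u_1^2-\omega x_1^2)+\beta|u_2|+\tfrac34|u_2|^{4/3}\Big\}\,dt$$
subject to
$$\dot x_1=u_1,\qquad\dot x_2=u_2+\tfrac12x_1^2,\qquad x(0)=x(1)=0.$$
The Hamiltonian is the $C^3$ function
$$H=\tfrac12p_1^2+\tfrac12(\omega+p_2)x_1^2+\tfrac14\max(|p_2|-\beta,0)^4.$$
At $\bar x=\bar u=\bar p=0$ we have $A_0=0$, $R_0=\operatorname{diag}(1,0)$ and $d=1$. Hence the necessary conditions of [16] give no information for any $\omega$ or $\beta$.

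The set $\Lambda$ corresponds to the adjoint arcs $p\equiv(0,c)$ with $|c|\le\beta$. At $\eta=(\sin\pi t,0)$, the associated form has the value $\frac12(\pi^2-\omega-c)$. By Theorem 5.1 and part (c), the zero process can be a $W^{1,\infty}$-weak local minimum only if
$$\omega\le\pi^2+\beta.$$

This threshold is exact. Admissible pairs satisfy $\int_0^1u_2\,dt=-\frac12\int_0^1x_1^2\,dt$, so their cost is at least
$$\tfrac12\int_0^1\{\dot x_1^2-(\omega-\beta)x_1^2\}\,dt,$$
which is nonnegative when $\omega\le\pi^2+\beta$. For $\beta=0$ the multiplier is unique, and its accessory problem decides minimality although the system is not controllable. For $\pi^2<\omega\le\pi^2+\beta$, the zero process is a global minimum while the accessory problem along $\bar p=0$ is unbounded below, so the other multipliers are needed.
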